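# Price of Fairness in Batched Bandits: Tight Rates for Fixed and Random Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Dutta and Ray Chowdhury showed that the minimax $p$-mean regret of a $k$-armed bandit is $\widetilde\Theta(\sqrt{k^{\max(1,q)}/T})$, where $q=-p>0$. Their algorithm reacts to every outcome, but the clinical trials that motivate the objective run in a few batches. For average regret, $O(\log\log T)$ batches suffice, and little is lost by fixing their endpoints in advance. We show that both facts fail for fair regret.

We determine the minimax regret with $M$ batches, up to logarithmic factors, for every $q$, $M$ and $T\ge k$, on both fixed and adaptive grids. On a fixed grid, the harmonic mean is exceptional. When $T$ is polynomial in $k$, reaching the sequential rate takes $\Theta(\log k/\log\log k)$ batches at $q=1$ and $\Theta(\log\log k)$ batches at every other $q$.

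Drawing the grid at random improves the regret by a polynomial factor, and adapting it to the data gains nothing further. With a random grid, fairness is free for $q\le1$. At long horizons it is free exactly when $q\le3-2^{2-M}$.

## 1 Introduction

A learner faces $k$ arms with unknown means $\mu_1,\dots,\mu_k$ and pulls an arm $I_t$ in each of $T$ rounds. Round $t$ represents a patient whose ex-ante reward is $m_t=\mathbb E[\mu_{I_t}]$. The expectation covers the rewards and all of the learner's randomness. For $q=-p>0$ and $\mu_\star=\max_i\mu_i$, the $p$-mean regret is

$$R_{T,-q}=\mu_\star-\Big(\frac1T\sum_{t=1}^T m_t^{-q}\Big)^{-1/q},$$

where the power mean is zero if some $m_t$ is zero.

**Assumption.** Rewards are independent and 1-sub-Gaussian, all means lie in $[0,1]$, and $T\ge k\ge2$.

Some bound on the means is needed, since otherwise the first round alone makes the worst-case regret infinite.

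An algorithm with $M\ge2$ batches uses a *grid* $0=t_0<t_1\le\dots\le t_M=T$. At time $t_j$, called a *look*, it sees the rewards so far and commits to the arms for rounds $t_j+1,\dots,t_{j+1}$. The grid is *fixed* if it is deterministic. It is *adaptive* if $t_{j+1}$ may be chosen at time $t_j$, using the data and internal randomness. Arms may be randomized in both models. We write $\mathfrak R_M^{\rm fix}$ and $\mathfrak R_M^{\rm ad}$ for the two minimax regrets.

Throughout,

$$N=T/k,\qquad L=\log(12kT^2),\qquad c_j=2-2^{1-j}.$$

The symbol $C_q$ denotes a constant that depends only on $q$ and may change between occurrences.

### 1.1 Prior Work and Gaps

Nash regret was introduced in [BKMS23] and extended to $p$-means in [KJBT25, SPC25]. The closest work is [SDC26], which shows that without batching the minimax rate, up to logarithms and truncation at 1, is

$$R^{\rm seq}=\sqrt{k^{\max(1,q)}/T}.$$

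Its algorithm, UCB-HARE, protects early patients with an *anchor* arm that is updated after every round.

Batched bandits under average regret were studied in [PRCS16] for two arms and in [GHRZ19] for $k$ arms. In our normalization, the rate is

$$R_M^{\rm avg}=N^{1/c_M-1}=\sqrt{k/T}\;N^{1/(2^{M+1}-2)}.$$

(The power of $k$ differs in [GHRZ19], which allows gaps up to $\sqrt k$.) That paper also shows that adaptive grids improve the rate by at most a factor $M^2$ and logarithms.

Together these results give the lower bound $\max\{R^{\rm seq},R_M^{\rm avg}\}$ for batched fair regret. We know of no stronger bound, which leaves the following question.

> *How few looks at the data does the rate of UCB-HARE require, and what does fairness cost when there are fewer?*

### 1.2 Our Contributions

**1. The minimax rate on fixed grids.** For $R\in(0,1]$, put

$$\Phi_R(u)=RT\max\Big\{\frac{\sqrt u}{k^{\max(q,1/2)}},\ R^{(2q-1)_+}\Big(\frac uk\Big)^q\Big\},\qquad u_0=1,\quad u_{j+1}=\Phi_R(u_j).$$

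Let $\rho_M^{\rm fix}$ be the least $R\in(0,1]$ with $u_{M-1}\ge k/R^2$, or 1 if there is none. The quantity $R^2u_{M-1}$ is strictly increasing in $R$.

**Theorem 1.1 (Fixed grids).**

$$\rho_M^{\rm fix}/C_q\ \le\ \mathfrak R_M^{\rm fix}\ \le\ C_qL^{2q+2}\rho_M^{\rm fix}.$$

**2. The minimax rate on adaptive grids.** Given $R\in(0,1]$, let $b=RN$. For $\mu\in[R,1]$ and $\theta\in[1/k,1]$, define

$$x=b\theta^q/\mu,\qquad y=\min\{x,\mu^{-2}\},\qquad \beta=b\mu^2y/\theta. \tag{1}$$

Call $R$ *admissible* if $b^{c_M}\ge N$ and every such pair $(\mu,\theta)$ satisfies $\beta\ge b$ and

$$y\le\beta^{c_j}\quad\text{and}\quad N\le\beta^{c_{M-j}}(x\vee1)^{2^{j-M}}\qquad\text{for some }1\le j\le M-1. \tag{2}$$

These conditions are piecewise linear after taking logarithms. Let $\rho_M^{\rm ad}$ be the infimum of the admissible values, or 1 if there are none.

**Theorem 1.2 (Adaptive grids).**

$$\rho_M^{\rm ad}/(C_qL^{5/2})\ \le\ \mathfrak R_M^{\rm ad}\ \le\ C_qL^{6q+2}\rho_M^{\rm ad}.$$

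*The upper bound uses a random grid that is independent of the data.*

**3. A polynomial separation.** The two rates have simple forms in the main regimes.

**Theorem 1.3 (Explicit rates).** *Let $q_M=3-2^{2-M}$.*

*(a) If $N\ge k^{q(2^M-1)}$, then*

$$\rho_M^{\rm fix}=k^{\max\{2^{2-M}q,\ 1+(q-1)c_{M-1}\}/(2c_M)}\,R_M^{\rm avg},\qquad \rho_M^{\rm ad}=k^{(q-q_M)_+/(2c_M)}\,R_M^{\rm avg}.$$

*(b) If $q\le1$, then $\rho_M^{\rm ad}=R_M^{\rm avg}$ at every horizon.*

*(c) If $q=1$, then $\rho_M^{\rm fix}\ge\min\{1,\ k^{1/(2M-2)}\sqrt{k/T}\}$.*

*(d) For every $q$, $\rho_M^{\rm ad}\le\max\{R^{\rm seq},R_{M-1}^{\rm avg}\}$.*

For example, with two batches and a long horizon the rates are $(k^{q+1}/T)^{1/3}$ on a fixed grid and $(k^{\max(1,q-1)}/T)^{1/3}$ on a random one. The gain relies on $m_t$ averaging over the draw of the grid, just as it averages over the random ranking in UCB-HARE.

**4. The number of batches needed.**

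**Corollary 1.4 (Batch complexity).** *Fix $a>\max(1,q)$ and $A>6q+2$, and let $T=\lceil k^a\rceil$. As $k\to\infty$, the least $M$ whose minimax regret is at most $(\log k)^AR^{\rm seq}$ is as follows. Entries without $\Theta$ are exact up to a factor $1+o(1)$.*

| Regime | Fixed grid | Adaptive grid |
|---|---|---|
| $0<q\le1/2$ | $\log_2\log k$ | $\log_2\log k$ |
| $1/2<q<1$ | $\log_{1/q}\log k$ | $\log_2\log k$ |
| $q=1$ | $\Theta(\log k/\log\log k)$ | $\log_2\log k$ |
| $q>1$ | $\log_2\log k+\log_q\log k$ | $\Theta(1)$ |

### 1.3 Related Work

The sufficiency of $O(\log\log T)$ stages for average regret goes back to [CDS13]. Fair regret has also been studied for linear bandits [SPC26] and along single trajectories [G26], in both cases without a batch constraint.

We take the needle instances, the inverse penalty, harmonic exploration and the anchor from [SDC26]. Batched elimination and the exponents $c_j$ come from [PRCS16, GHRZ19]. The change-of-measure tools are standard [LS20]. The new ingredients are two constraints on the law of the grid (Lemmas 4.2 and 4.3) and the grids that meet them.

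## 2 Technical Overview

This section is informal.

### 2.1 Lower Bound

Let $\tau_t=\max\{t_j:t_j<t\}$ be the number of rewards available when $I_t$ is chosen. Suppose one arm has mean $\mu$ and the rest have mean zero. With $\tau_t$ samples the learner can test about $\mu^2\tau_t$ arms. Its success probability is therefore at most about $1/k+\kappa_t(\mu)$, where

$$\kappa_t(\mu)=\mathbb E_0\min\{1,\mu^2\tau_t/k\}$$

and $\mathbb E_0$ refers to the instance in which every arm is standard Gaussian.

Regret $R$ forces the success probability to reach $\theta$ by round $RT\theta^q/\mu$. This family of deadlines is the first constraint. On a fixed grid it gives $t_{j+1}\lesssim\Phi_R(t_j)$.

An early look leaves fewer batches for later, which raises the average regret. The second constraint bounds this cost in expectation. A grid whose average regret is $\beta/N$ can be used with probability at most about $b/\beta$. Condition (2) asks that such a grid can supply a look that meets the deadline.

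### 2.2 The Algorithm

We combine harmonic exploration with elimination and update the anchor only at looks. The main design problem is then the choice of grid.

### 2.3 Upper Bound

Consider $M=2$ and $\mu=1$. The usual look is at $B=k^{1/3}T^{2/3}$, and it leaves $B$ patients with reward $1/k$. Draw the look instead so that $\mathbb P(t_1\le t)\approx\sqrt{t/B}$ for $k\le t\le B$. The average regret grows only by a logarithm, while round $t$ now earns about $\sqrt{t/B}$. These rounds have total penalty $\sum_t(B/t)^{q/2}$, which is $\widetilde O(B)$ for $q\le2$.

In general we mix $O(L^2)$ grids, one for each scale of $(\mu,\theta)$.

**Paper Organization.** Section 3 collects tools and Section 4 proves the lower bounds. Sections 5 and 6 give the algorithm and prove the upper bounds. Section 7 evaluates the rates.

## 3 Preliminaries

### 3.1 The $p$-Mean Regret

As in [SDC26], let $A_T=\sum_t[(\mu_\star/m_t)^q-1]$. Then $R_{T,-q}=\mu_\star[1-(1+A_T/T)^{-1/q}]$, and convexity gives

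$$R_{T,-q}\le\mu_\star A_T/(qT). \tag{3}$$

The mean value theorem gives

$$(1-v)^{-q}-1\le q2^{q+1}v\qquad(0\le v\le1/2). \tag{4}$$

Consequently,

$$R_{T,-q}\le R_0\le\mu_\star/2\quad\Longrightarrow\quad A_T\le q2^{q+1}R_0T/\mu_\star. \tag{5}$$

### 3.2 Tools From Information Theory

Under $\mathbb P_0$, every arm is $\mathcal N(0,1)$. Under the *needle instance* $\mathbb P_i$, arm $i$ is changed to $\mathcal N(\mu,1)$. Let $n_i(t)$ count the pulls of arm $i$ in the first $t$ rounds.

Let $\mathcal F_t$ be generated by the internal randomness and the rewards of rounds $1,\dots,\tau_t$. It determines the end of the batch containing $t$ and all arms pulled up to that end. Whether a round lies in $\{1,\dots,\tau_t\}$ is settled when its batch begins, before its reward is drawn. So on $\mathcal F_t$ we have

$$\frac{d\mathbb P_i}{d\mathbb P_0}=e^{\mu S_i-\mu^2n_i(\tau_t)/2},\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\mu^2}2\,\mathbb E_0n_i(\tau_t), \tag{6}$$

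where $S_i$ is the total reward of arm $i$ up to round $\tau_t$.

Squared Hellinger distance is at most KL divergence [T09, Lemma 2.4]. Hence, for every event $B$,

$$\sqrt{Q(B)}\le\sqrt{P(B)}+\sqrt{\mathrm{KL}(P\|Q)}. \tag{7}$$

### 3.3 The Cost of a Grid

Put $x_j=t_j/k$ and define

$$\mathrm{cost}=\max_{0\le j<M}\frac{x_{j+1}}{\sqrt{x_j\vee1}}=\max_{t\le T}\frac tk\min\{1,\sqrt{k/\tau_t}\}.$$

The two forms agree because an empty batch never has a larger ratio than its predecessor. We will often use the identity $c_i+2^{-i}c_j=c_{i+j}$.

**Lemma 3.1 (Possible looks).**

*(a) A grid of cost $\gamma$ satisfies $\gamma\ge N^{1/c_M}$ and, for every $j$,*

$$x_j\le\gamma^{c_j},\qquad N\le\gamma^{c_{M-j}}(x_j\vee1)^{2^{j-M}}.$$

*(b) Suppose $\beta\ge1$, $1\le j\le M-1$, $0<z\le\beta^{c_j}$ and $N\le\beta^{c_{M-j}}(z\vee1)^{2^{j-M}}$. Then some grid of cost at most $2\beta$ has $t_j=\min\{T,\lceil kz\rceil\}$.*

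*Proof.* (a) The first index with $x_{j+1}\ge1$ shows that $\gamma\ge1$. Now iterate $x_{i+1}\vee1\le\gamma\sqrt{x_i\vee1}$, starting from index $0$ and from index $j$.

(b) Put $z_0=0$ and $z_i=\min\{\beta^{c_i},z\}$ for $1\le i\le j$. For $i\ge j$, put $z_{i+1}=\beta\sqrt{z_i\vee1}$. All terms are at most $\beta^2$, so the sequence is nondecreasing and $z_{i+1}\le\beta\sqrt{z_i\vee1}$ throughout. By hypothesis, $z_M\ge N$. The grid $t_i=\min\{T,\lceil kz_i\rceil\}$ has cost at most $\beta+1$. ∎

## 4 Lower Bounds and Proofs

Fix an algorithm with an adaptive grid and worst-case regret $R_0$. For needle instances of mean $\mu$, let $s_t=\frac1k\sum_i\mathbb P_i(I_t=i)$.

**Lemma 4.1 (Success requires a look).** $\sqrt{s_t}\le k^{-1/2}+2\sqrt{\kappa_t(\mu)}$.

*Proof.* Put $h=k/\mu^2$ and $t'=\min\{t,\lfloor h\rfloor+1\}$, so that $\tau_{t'}\le\min\{\tau_t,h\}$. If the batch containing $t'$ also contains $t$, then $\tau_t\le h$ and $\mathcal F_{t'}$ determines $I_t$. Otherwise $\tau_t\ge t'>h$. Therefore

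$$B_i=\{I_t=i\}\cup\{\tau_t>h\}\in\mathcal F_{t'}.$$

The average of $\mathbb P_0(B_i)$ over $i$ is at most $1/k+\kappa_t(\mu)$. By (6), the average divergence on $\mathcal F_{t'}$ is $\mu^2\mathbb E_0\tau_{t'}/(2k)\le\kappa_t(\mu)/2$.

Apply (7) to each $B_i$ and take root mean squares over $i$. This gives

$$\sqrt{s_t}\le\sqrt{1/k+\kappa_t(\mu)}+\sqrt{\kappa_t(\mu)/2},$$

which implies the claim. ∎

**Lemma 4.2 (Deadlines).** *There is a constant $D_q\ge2$ with the following property. If $\mu\in[2R_0,1]$, $\theta\in[1/k,1]$ and round $t$ satisfies $t\ge D_qR_0T\theta^q/\mu$, then $\kappa_t(\mu)\ge\theta/200$.*

*Proof.* On needle instance $i$ we have $m_u=\mu\,\mathbb P_i(I_u=i)$. Averaging (5) over $i$ and using Jensen's inequality gives

$$\sum_{u\le T}(s_u^{-q}-1)\le q2^{q+1}R_0T/\mu.$$

Suppose $\kappa_t(\mu)<\theta/200$. Since $\kappa_u$ is nondecreasing in $u$, Lemma 4.1 gives, for all $u\le t$,

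$$s_u\le\big(k^{-1/2}+\sqrt{\theta/50}\big)^2\le\min\{3/4,\,2\theta\}.$$

Each of the first $t$ summands is then at least $(1-(3/4)^q)(2\theta)^{-q}$, and the others are nonnegative. This is a contradiction once $D_q>q2^{2q+1}/(1-(3/4)^q)$. ∎

The next lemma must control grids that are used with polynomially small probability. Total variation is too coarse for this, so we bound the likelihood ratio directly.

**Lemma 4.3 (Expected cost).** $\mathbb E_0[\mathrm{cost}]\le CL^{5/2}R_0N$ *for a universal constant $C$.*

*Proof.* By the power mean inequality, the expected cumulative regret is at most $R_0T$ on every instance. The first round on needle instances of mean 1 shows that $R_0T\ge1/2$.

Fix a round $t$ and a number $h\ge k$, and take $\mu=\sqrt{k/(8hL)}$. Define

$$G_i=\{\tau_t\le h,\ \ n_i(\tau_t)\le4h/k,\ \ n_i(t)\le t/2,\ \ \mu S_i\ge-1\}\in\mathcal F_t.$$

When $\tau_t\le h$, fewer than $k/4$ arms violate the second condition and at most one violates the third. So at least $k/4$ arms satisfy both. By the maximal inequality, a standard Gaussian walk falls below $-1/\mu$ within $4h/k$ steps with probability at most $e^{-k/(8h\mu^2)}=e^{-L}$. Hence

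$$\frac1k\sum_i\mathbb P_0(G_i)\ge\frac14\mathbb P_0(\tau_t\le h)-e^{-L}.$$

On $G_i$ the likelihood ratio (6) is at least $e^{-2}$, and at least $t/2$ rounds miss arm $i$. Thus $R_0T\ge e^{-2}(\mu t/2)\,\mathbb P_0(G_i)$. Averaging over $i$ and using $4Te^{-L}\le R_0T$ gives

$$t\sqrt{k/h}\;\mathbb P_0(\tau_t\le h)\le C\sqrt L\,R_0T. \tag{8}$$

Let $t$ range over the powers of two up to $T$, and let $h$ range over $k,2k,4k,\dots$ up to $2T$. There are $O(L^2)$ pairs. If round $t^*$ attains the cost, round $t^*$ down to such a $t$ and $\tau_{t^*}$ up to such an $h$. This shows that

$$k\cdot\mathrm{cost}\le2\sqrt2\sum_{t,h}t\sqrt{k/h}\;\mathbf 1\{\tau_t\le h\}.$$

Take expectations and apply (8). ∎

### 4.1 Fixed Grids

For $1\le u\le k/R^2$, we have the identity

$$\Phi_R(u)=\min_{R\le\mu\le\min\{1,\sqrt{k/u}\}}\ \frac{RT}{\mu}\Big(\frac{1\vee\mu^2u}{k}\Big)^q. \tag{9}$$

Indeed, the expression decreases in $\mu$ up to $u^{-1/2}$ and is proportional to $\mu^{2q-1}$ after that. For $q\ge1/2$ the minimizer is $\max\{R,u^{-1/2}\}$, and the square-root branch of $\Phi_R$ applies when $u\le R^{-2}$. For $q<1/2$ the minimizer is the right endpoint, and the square-root branch applies when $u\ge k$.

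*Proof of the lower bound in Theorem 1.1.* Put $R=20D_qR_0$. We show that $\rho_M^{\rm fix}\le R$, and may assume $R<1$.

Suppose $j<M$, $\mu\in[R,1]$ and $\mu^2t_j\le k$. Put $\theta=(1\vee\mu^2t_j)/k$. Then $\kappa_{t_{j+1}}(\mu/20)\le\theta/400$. Lemma 4.2, applied with mean $\mu/20$, therefore forces

$$t_{j+1}<RT\theta^q/\mu. \tag{10}$$

If $t_{M-1}\le k/R^2$, taking $\mu=R$ gives $T<T$. So there is a first index $J\le M-1$ with $t_J>k/R^2$.

For $j<J$, (9) and (10) give $t_{j+1}\le\Phi_R(t_j\vee1)$. By induction, $t_j\le u_j$ for $j\le J$. Since $u_1\ge t_1\ge u_0$ and $\Phi_R$ is increasing, the sequence $(u_j)$ is nondecreasing. Hence $u_{M-1}\ge u_J>k/R^2$. ∎

### 4.2 Adaptive Grids

*Proof of the lower bound in Theorem 1.2.* Put $R=C_qL^{5/2}R_0$ and $b=RN$. By Lemma 4.3, we can choose $C_q$ so that

$$R\ge200D_qR_0,\qquad \mathbb E_0[\mathrm{cost}]\le b/200.$$

We assume $R<1$ and show that $R$ is admissible. Lemma 3.1(a) gives $b^{c_M}\ge N$.

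Fix $(\mu,\theta)$ and define $x,y,\beta$ by (1). Let $t=\lceil kx/200\rceil\le T$ and $z=\tau_t/k$, so that $z\le x/200$. Lemma 4.2 gives

$$\mathbb E_0\min\{1,\mu^2z\}\ge\theta/200.$$

In particular $\mu^2x\ge\theta$. Thus $\mu^2y\ge\theta$, which says that $\beta\ge b$.

The variable $\min\{1,\mu^2z\}/\theta-\mathrm{cost}/b$ has nonnegative expectation. Choose a realization of the grid on which it is nonnegative. Write $\gamma$ for its cost and $z'=\min\{z,\mu^{-2}\}\le y$. Then

$$1\le\gamma\le\beta z'/y\le\beta.$$

So $z>0$, and therefore $z=x_j$ for some $1\le j\le M-1$. By Lemma 3.1(a) and $c_j\ge1$,

$$z'\le\gamma^{c_j}\le\beta^{c_j}z'/y,\qquad N\le\gamma^{c_{M-j}}(z\vee1)^{2^{j-M}}\le\beta^{c_{M-j}}(x\vee1)^{2^{j-M}}.$$

These are the two inequalities in (2). ∎

## 5 Algorithm and Upper Bound

**Algorithm 1 (Batched anchored elimination).** The input is a distribution over grids. Let $H_k=\sum_{r\le k}1/r$, and note that $H_k\le L$.

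1. Draw a grid and, independently, a uniformly random ranking of the arms. Make every arm active and choose any arm as the anchor.
2. For each round $t$, draw an independent ticket $Z_t$ with $\mathbb P(Z_t=0)=1/2$ and $\mathbb P(Z_t=r)=1/(2rH_k)$ for $1\le r\le k$. If $Z_t$ is the rank of an active arm, pull that arm. Otherwise pull the anchor.
3. At each look, give each active arm the interval $\hat\mu_i\pm\sqrt{2L/n_i}$, where $\hat\mu_i$ is its empirical mean and $n_i$ its number of pulls. An unpulled arm gets the whole line. The active arm with the largest lower endpoint becomes the anchor. Deactivate every arm whose upper endpoint is below that value.

The anchor and the active set change only at looks, so all pulls of a batch can be chosen at its start.

**Theorem 5.1 (Guarantee for a given grid distribution).** *Let $R\in(0,1]$ and $K\ge1$. Suppose that, for all $t\le T$ and $\mu\in[R,1]$,*

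$$t\,\mathbb E\min\{1,\sqrt{k/\tau_t}\}\le KRT, \tag{A}$$

$$\max\{1/k,\kappa_t(\mu)\}^q\ge K^{-1}\min\{1,\mu t/(RT)\}. \tag{B}$$

*Then Algorithm 1 has regret at most $C_qK^2L^{2q+2}R$ on every instance.*

## 6 Proof of Upper Bounds

**Lemma 6.1 (Ex-ante reward).** *In every round,*

$$\mu_\star-m_t\le13L\,\mathbb E\min\{1,\sqrt{k/\tau_t}\},\qquad m_t\ge\frac{\mu_\star\max\{1/k,\kappa_t(\mu_\star)\}}{700L^2}.$$

*Proof.* Draw each arm's reward sequence in advance. Let $\mathcal E_t$ be the event that both of the following hold:

- For every arm and every $n\le T$, the average of its first $n$ rewards is within $\sqrt{2L/n}$ of its mean.
- For every rank $r$ and every $n$ with $16rL^2\le n<t$, at least $n/(4rL)$ of the first $n$ tickets equal $r$.

Sub-Gaussian and Chernoff bounds give $\mathbb P(\mathcal E_t^c)\le3kTe^{-L}=1/(4T)$. The event $\mathcal E_t$, the ticket $Z_t$, the ranking and the grid are mutually independent.

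Fix an optimal arm. On $\mathcal E_t$ it is never deactivated. Moreover, if $\tau_t\ge16rL^2$, an active arm of rank $r$ has radius at most $L\sqrt{8r/\tau_t}$ at the look $\tau_t$.

*First bound.* If $\tau_t\ge16kL^2$, every arm that survives this look has gap at most $4L\sqrt{8k/\tau_t}\le12L\sqrt{k/\tau_t}$. For smaller $\tau_t$ the last expression exceeds 1. The algorithm pulls only active arms, and $\mathcal E_t^c$ contributes at most $1/(4T)$. The first bound follows.

*Second bound.* The ticket equals the optimal arm's rank with probability $1/(2k)$. Also, if that rank is at most $\mu_\star^2\tau_t/(128L^2)$, then on $\mathcal E_t$ its radius is at most $\mu_\star/4$. Its lower endpoint, and hence the anchor's mean, is then at least $\mu_\star/2$. Adding the contributions of the optimal arm's ticket and of ticket 0 gives

$$m_t\ge\frac{3\mu_\star}{16k}\,\mathbb E\Big[2+\min\Big\{k,\Big\lfloor\frac{\mu_\star^2\tau_t}{128L^2}\Big\rfloor\Big\}\Big]\ge\frac{3\mu_\star}{16}\Big(\frac1k+\frac{\kappa_t(\mu_\star)}{128L^2}\Big).\qquad∎$$

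*Proof of Theorem 5.1.* The regret is at most $\mu_\star$, so assume $\mu_\star>R$. Put $n=RT/\mu_\star$.

For $t\ge26KLn$, Lemma 6.1 and (A) give $1-m_t/\mu_\star\le13KLn/t\le1/2$. By (4), these rounds contribute at most $C_qKL^2n$ to $A_T$.

For $t<26KLn$, Lemma 6.1 and (B) give $(\mu_\star/m_t)^q\le C_qKL^{2q}\max\{1,n/t\}$. These rounds contribute at most $C_qK^2L^{2q+1}n$. Now apply (3). ∎

*Proof of the upper bound in Theorem 1.1.* We may assume $R=\rho_M^{\rm fix}<1$. The orbit $(u_j)$ of the increasing map $\Phi_R$ is monotone. It increases because $u_{M-1}>u_0$.

Let $J\le M-1$ be the first index with $u_J\ge k/R^2$. Use the grid with $t_j=\min\{T,\lceil u_j\rceil\}$ for $1\le j\le J$ and $t_j=T$ afterwards. We verify (A) and (B) with $K=2$.

If $t>t_J$, then $\tau_t\ge k/R^2$ and both are immediate. Otherwise $t_j<t\le t_{j+1}$ for some $j<J$. Then $\tau_t\vee1\ge u_j$ and $t\le2\Phi_R(u_j)$. By (9),

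$$\mu t\le2RT\Big(\frac{1\vee\mu^2u_j}{k}\Big)^q\qquad\text{for }R\le\mu\le\min\{1,\sqrt{k/u_j}\}.$$

The right endpoint gives (A). The same inequality gives (B) in this range of $\mu$, and $\kappa_t(\mu)=1$ for larger $\mu$. Theorem 5.1 completes the proof. ∎

*Proof of the upper bound in Theorem 1.2.* Let $R$ be admissible. If there is no such $R$, the bound is trivial. Lemma 3.1(b), with $j=1$ and $\beta=z=b$, gives a *default grid* of cost at most $2b$.

For each pair $(\mu,\theta)$, take $j$ from (2) and put $z=\min\{x,\beta^{c_j}\}\in[y,x]$. Lemma 3.1(b) applies: if $z=x$ use (2), and otherwise use $\beta^{c_M}\ge b^{c_M}\ge N$. We obtain a grid $\mathcal T_{\mu,\theta}$ of cost at most $2\beta$.

The condition $\beta\ge b$ implies $kx\ge k\theta\ge1$, so $\lceil kz\rceil<2kx$. Hence on $\mathcal T_{\mu,\theta}$,

$$\tau_t\ge ky\quad\text{for every round }t\ge2kx. \tag{11}$$

Now restrict $\mu$ to $\{R,2R,4R,\dots\}\cap[R,1]$ and $\theta$ to $\{1,1/2,1/4,\dots\}\cap[1/k,1]$. Since $R\ge1/N$, there are $Q=O(L^2)$ pairs. Draw one uniformly. Use its grid with probability $b/\beta$, and use the default grid otherwise. The expected cost is at most $4b$, so (A) holds for $K\ge4$.

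For (B), fix $t$ and $\mu'\in[R,1]$. Take a listed $\mu\in(\mu'/2,\mu']$, and let $\theta$ be the largest power of two with

$$\theta^q\le\min\{1,\mu t/(2RT)\}.$$

If $\theta\ge1/k$, then $(\mu,\theta)$ is a listed pair and $t\ge2kx$. By (11),

$$\kappa_t(\mu')\ge\frac1Q\cdot\frac b\beta\cdot\mu^2y=\frac\theta Q.$$

So $\max\{1/k,\kappa_t(\mu')\}\ge\theta/Q$, whether or not $\theta\ge1/k$. This gives (B) with $K=4(2Q)^q$, and Theorem 5.1 yields regret at most $C_qL^{6q+2}R$. ∎

## 7 Consequences by Regime

### 7.1 Proof of Theorem 1.3 for Adaptive Grids

Note that $\beta=\min\{b/\theta,\ b^2\mu\theta^{q-1}\}$. Thus $\beta\ge b$ holds for all pairs exactly when $R\ge R^{\rm seq}$. Also, $b^{c_M}\ge N$ exactly when $R\ge R_M^{\rm avg}$. Assume both.

Given a pair, let $j\ge1$ be least with $y\le\beta^{c_j}$. Then $j\le M-1$, because $y\le N^2/b^2\le b^{c_{M-1}}$. By minimality, $y\vee1\ge\beta^{c_{j-1}}$. This gives two sufficient conditions for (2).

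**(i)** Since $x\ge y$, we have $\beta^{c_{M-j}}(x\vee1)^{2^{j-M}}\ge\beta^{c_{M-1}}$. So (2) holds if $\beta^{c_{M-1}}\ge N$.

**(ii)** Suppose $x\ge\mu^{-2}$. Then $\beta=b/\theta$ and $x=b\theta^q\sqrt y\ge\theta^{q+1}\beta^{c_j}$. Using $q_M=2c_M-1$,

$$\beta^{c_{M-j}}x^{2^{j-M}}\ge\beta^{c_M}\theta^{(q+1)/2}=b^{c_M}\theta^{(q-q_M)/2}.$$

So (2) holds if $b^{c_M}\ge Nk^{\eta}$, where $\eta=(q-q_M)_+/2$.

*Part (d).* If $R\ge R_{M-1}^{\rm avg}$, then $\beta^{c_{M-1}}\ge b^{c_{M-1}}\ge N$, and (i) covers every pair.

*Part (b).* Take $b^{c_M}=N$, the smallest value allowed. Then $R\ge\sqrt{k/T}=R^{\rm seq}$ and $\eta=0$, so (ii) covers the pairs with $x\ge\mu^{-2}$. For the other pairs,

$$\beta=b^2\mu\theta^{q-1}\ge b^3/N=b^{3-c_M}.$$

With $\epsilon=2^{1-M}\le1/2$, we have $(3-c_M)c_{M-1}=2-2\epsilon^2\ge2-\epsilon=c_M$. So (i) applies.

*Part (a).* Under the horizon assumption, $b^{c_M}\ge N$ implies

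$$b^2/N\ge b^{2^{1-M}}\ge N^{1/(2^M-1)}\ge k^q. \tag{12}$$

Hence $\mu^2x\ge b^2/(Nk^q)\ge1$ and $\beta=b/\theta\ge b$ for every pair. By (ii), the value with $b^{c_M}=Nk^\eta$ is admissible. It has $R\le1$ because $k^\eta\le\sqrt N$ and $c_M\ge3/2$.

Conversely, suppose an admissible value has $b^{c_M}<Nk^\eta$. Then $\eta>0$, so $q>2$. By (12), $b^{c_{M-1}}<Nk^{\eta-q}\le N/k$. Since $c_{M-2}+2=2c_{M-1}$, it follows that

$$(bk)^{c_{M-2}}<N^2/b^2=R^{-2}.$$

We may therefore take $\theta=1/k$, so that $\beta=bk$, and let $y=\mu^{-2}$ decrease to $\beta^{c_{M-2}}$ from above. The first inequality of (2) forces $j=M-1$. In the limit, the second becomes

$$N\le\beta^{c_M}k^{-(q+1)/2}=b^{c_M}k^{-\eta},$$

a contradiction. ∎

### 7.2 Proof of Theorem 1.3 for Fixed Grids

*Part (a), $q\ge1/2$.* Put $g=RT/k^q$ and choose $R$ so that $g^{c_{M-1}}=k/R^2$. Then

$$g^{c_M}=Nk^{3/2-q}\ge k^{(2^M-1)/2}.$$

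It follows that $g^{2^{2-M}}\ge k$, and so $1\le g^{c_{M-2}}\le R^{-2}$. Thus $R\le1$, and the square-root branch applies at $u_0,\dots,u_{M-2}$. We get $u_{M-1}=g^{c_{M-1}}=k/R^2$, so $R=\rho_M^{\rm fix}$. Finally, $b=RN=gk^{q-1}$ satisfies $b^{2c_M}=N^2k^{1+(q-1)c_{M-1}}$.

*Part (a), $q<1/2$.* Choose $b=RN$ with $b^{2c_M}=N^2k^{q2^{2-M}}$. The horizon assumption gives $k^q\le b\le N$. Hence $u_1/k=b/k^q\ge1$, and the square-root branch applies from $u_1$ on. Therefore

$$u_{M-1}/k=b^{c_{M-1}}k^{-q2^{2-M}}=R^{-2},$$

and again $R=\rho_M^{\rm fix}$. The two exponents of $k$ differ by $(2q-1)(1-2^{2-M})$, which gives the maximum in the statement.

*Part (c).* For $q\ge1/2$, put $r_j=R^2u_j$ and $W=R^2T/k^q$. The recursion becomes

$$r_0=R^2,\qquad r_{j+1}=W\max\{r_j^{1/2},r_j^q\}, \tag{13}$$

with target $r_{M-1}\ge k$. At $q=1$ we have $r_{j+1}\le W(1\vee r_j)$. Reaching the target therefore requires $W^{M-1}\ge k$. ∎

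### 7.3 Proof of Corollary 1.4

Here $L=\Theta(\log k)$. By Theorems 1.1 and 1.2, it suffices to find the least $M$ with $\rho_M\le R$, where $R=\lambda R^{\rm seq}$ and $\lambda$ is an arbitrary fixed positive power of $\log k$. Put $\ell=2\log\lambda=\Theta(\log\log k)$. Note that $\log R=-\Theta(\log k)$.

*Adaptive grids.* For $q\le1$, Theorem 1.3(b) gives the condition $2^M-1\ge(\log N)/\ell$. For $q>1$, Theorem 1.3(d) shows that any $M$ with $2^M-2>2(a-1)/(q-1)$ suffices.

*Fixed grids, $q\ge1/2$.* By (13), the sequence $v_j=\log r_j$ starts at $-\Theta(\log k)$, must reach $\log k$, and obeys

$$v_{j+1}=\ell+(1-q)_+\log k+\max\{v_j/2,\ qv_j\}.$$

It first becomes nonnegative at a value in $[0,\log W]$. This takes $O(1)$ steps if $q<1$, and $\log_2(\log k/\ell)+O(1)$ steps if $q\ge1$. The remaining steps depend on $q$:

- If $q<1$, the distance to the fixed point $\log k+\ell/(1-q)$ is multiplied by $q$ at each step. It must fall from $\Theta(\log k)$ to $\ell/(1-q)$, which takes $\log_{1/q}(\log k/\ell)+O(1)$ steps.
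- If $q=1$, each step adds $\ell$, so $(\log k)/\ell+O(1)$ steps are needed.
- If $q>1$, the quantity $v_j+\ell/(q-1)$ starts at $\Theta(\ell)$ and is multiplied by $q$ at each step. This takes $\log_q(\log k/\ell)+O(1)$ steps.

*Fixed grids, $q<1/2$.* The sequence $w_j=\log(u_j/k)$ starts at $-\log k$, must reach $\log N-\ell$, and obeys

$$w_{j+1}=(\log N+\ell)/2+\max\{qw_j,\ w_j/2\}.$$

After $O(1)$ steps it enters $[0,(\log N+\ell)/2]$. Its distance to $\log N+\ell$ then halves at each step and must fall to $2\ell$. This takes $\log_2(\log k/\ell)+O(1)$ steps. ∎

## References

- [BKMS23] S. Barman, A. Khan, A. Maiti, A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. AAAI, 2023.
- [CDS13] N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
- [G26] A. Ghosh. Nash social welfare for multi armed bandits: trajectory-wise expected and high probability regret. arXiv:2610.07737.
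- [GHRZ19] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- [KJBT25] A. Krishna, P. G. John, A. Barik, V. Y. F. Tan. $p$-mean regret for stochastic bandits. AAAI, 2025.
- [LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- [SDC26] D. Sarkar, S. Dutta, S. Ray Chowdhury. Price of fairness in bandits: a tight minimax characterization. arXiv:2607.13402.
- [SPC25] D. Sarkar, N. Pandey, S. Ray Chowdhury. Revisiting social welfare in bandits: UCB is (nearly) all you need. Preprint, 2025.
- [SPC26] D. Sarkar, N. Pandey, S. Ray Chowdhury. Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969.
- [T09] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
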